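\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Fractional block maxima of Sarmanov copulas and complex zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The componentwise maximum of $r$ independent draws from a copula $C$ has distribution function $C^r$.
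For non-integer $r$, this power need not be a distribution function, and the general sufficient condition $r\ge d-1$ deteriorates with the dimension $d$.
We study Sarmanov copulas with regular kernels, such as the Farlie--Gumbel--Morgenstern (FGM) kernel.
We show that their admissible powers are governed by the relative distance $\delta$ from the unit cube to the complex zeros of the dependence polynomial.
Under a nondegeneracy condition, every $r$ above a constant multiple of $1/\delta$ is admissible, whatever the dimension.
Conversely, for every $\gamma>0$, an admissible $r$ at a fixed distance from the integers is at least a constant multiple of $d^{-\gamma}/\delta$.
A gap of order $\log d$ between the two bounds is unavoidable.
Both results extend to polynomial copulas of bounded degree, with fractions of bounded denominator in place of the integers.
As an application, the FGM copulas built from the zero-field Ising model on lattice boxes share a non-integer admissible power exactly above the critical temperature.
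Finally, for monotone normalized kernels, we characterize max-infinite divisibility by finitely many inequalities on the latent Bernoulli vector.
In a max-infinitely divisible FGM copula, the Spearman correlations of one coordinate with all the others sum to at most $2/3$, and this bound is sharp.
\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Polynomial copulas, Block maxima, Max-infinite divisibility, Lee--Yang zeros, High-dimensional copulas

\section{Introduction}

Models for joint extremes are usually fitted to maxima over blocks of one length and then used for blocks of another.
Suppose that one period has copula $C$ on $[0,1]^d$.
The maxima over $r$ independent periods then have cumulative distribution function (cdf) $C^r$ and copula
\begin{equation}\label{eq:outer}
C^{(r)}(\bm u)=C\big(u_1^{1/r},\dots,u_d^{1/r}\big)^r .
\end{equation}
The formula makes sense for every real $r>0$, but the result may assign negative mass to some rectangles.
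We call $r$ \emph{admissible} for $C$ if $C^r$ is a cdf, or equivalently if \eqref{eq:outer} is a copula.

Positive integers are always admissible, and so is every real $r\ge d-1$.
The bound $d-1$ cannot be lowered over the class of all copulas.
See \cite{joe1997}, and see \cite{morillas2005,herrmann2026} for more general transformations of copulas.
When every $r>0$ is admissible, $C$ is called max-infinitely divisible (max-id).
This notion was introduced in \cite{balkema1977}.
It is used to construct copulas in \cite{genest2018} and to model spatial extremes in \cite{huser2021}.
These results leave a wide range undecided.
For a model with a thousand coordinates that is not max-id, they say nothing about a block of $12.5$ periods.

Sarmanov copulas perturb the independence copula by products of univariate kernels.
They include the Farlie--Gumbel--Morgenstern (FGM) copulas and the extensions of \cite{huang1999,bairamov2001}.
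In \cite{blierwong2026}, building on the FGM case in \cite{blierwong2022}, the author constructs them in any dimension from a latent Bernoulli vector.
The same paper identifies integer-powered versions of these copulas, of the type proposed in \cite{bekrizadeh2012}, with block maxima.
It ends by asking which base constructions admit fractional block-maximum powers and are max-id.

In this paper, we answer that question in terms of complex zeros.
A Sarmanov copula is the independence copula multiplied by a polynomial in its normalized kernels.
Let $\delta$ be the relative distance from the unit cube to the complex zeros of this polynomial.
For regular kernels and nondegenerate copulas, our main theorem locates the threshold beyond which all real powers are admissible:
\[
\text{threshold}=\frac{1}{\delta}\quad\text{up to a factor } d^{\,o(1)} .
\]
The upper bound does not involve the dimension.
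Below the lower bound, admissible powers are confined to exponentially small windows around the integers.
The theorem also covers polynomial copulas of bounded degree, including Bernstein copulas \cite{sancetta2004}.
For these, the windows surround fractions of bounded denominator.

The polynomial in question is the partition function of the latent Bernoulli vector in an external field.
Its zeros are therefore those through which Yang and Lee \cite{yang1952} described phase transitions.
For a latent Ising model, we show that fractional block maxima cease to exist exactly at the critical temperature.
We also give an exact finite criterion for max-infinite divisibility when the normalized kernels are monotone.

The closest results that we know relating zeros to the positivity of powers are those of Scott and Sokal \cite{scott2005,scott2014}.
They study sign conditions on derivatives of all orders of logarithms and negative powers of polynomials.
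There, the classical theorems of Pringsheim and Bernstein supply an analytic continuation.
A cdf constrains only one derivative in each variable, so those theorems do not apply, and both directions require other arguments.

The paper proceeds as follows.
Section \ref{sec:main} introduces the class of copulas, states the main theorem and gives examples.
Section \ref{sec:high} applies it to exchangeable sequences and to the Ising model.
Section \ref{sec:maxid} treats max-infinite divisibility, and Section \ref{sec:conclusion} concludes.
The longer proofs are in Appendix \ref{sec:proofs}.

\section{Sarmanov copulas and their admissible powers}\label{sec:main}

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$ and $\Pi(\bm u)=u_1\cdots u_d$.
For $S\subseteq[d]$, we write $\bm u^S=\prod_{m\in S}u_m$ and $\partial_S=\prod_{m\in S}\partial_m$.
Products of vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_1$ is the $\ell_1$ norm.

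\subsection{Sarmanov and polynomial copulas}

We first recall the construction in \cite[Section 3]{blierwong2026}.
Let $\bm I$ be a Bernoulli vector with $\p(I_m=1)=\pi_m\in(0,1)$, and set $\xi_m=(I_m-\pi_m)/\pi_m$.
Let $g_m$ be kernels such that $u+\xi_mg_m(u)$ is a cdf on $[0,1]$ for both values of $\xi_m$.
Drawing the coordinates independently from these cdfs, given $\bm I$, produces the Sarmanov copula
\begin{equation}\label{eq:form}
C(\bm u)=\Pi(\bm u)\,Q\big(h_1(u_1),\dots,h_d(u_d)\big),\qquad \bm u\in(0,1]^d .
\end{equation}
Here $h_m(u)=g_m(u)/u$ are the normalized kernels, and the \emph{dependence polynomial} is
\begin{equation}\label{eq:Q}
Q(\bm z)=\E\prod_{m=1}^d(1+\xi_mz_m)=1+\sum_{|S|\ge2}\theta_S\bm z^S,\qquad \theta_S=\E\prod_{m\in S}\xi_m .
\end{equation}
FGM copulas have $h_m(u)=1-u$ and $\pi_m=1/2$, so that $\xi_m\in\{-1,1\}$.
The main theorem allows more general polynomials $Q$.

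\begin{definition}\label{def:class}
Let $\omega>0$.
A nonconstant $C^1$ function $h:(0,1]\to\mathbb R$ is \emph{$\omega$-regular} if
\[
|h'(v)|\ge2\omega|h'(u)|\qquad\text{whenever } u/2\le v\le u\le1 .
\]
For an integer $D\ge1$, let $\mathcal S(D,\omega)$ be the class of copulas, of any dimension, that have the form \eqref{eq:form} with $\omega$-regular $h_m$ and a real polynomial $Q$ of degree at most $D$ in each variable.
\end{definition}

The Bairamov--Kotz--Bek\c{c}i (BKB) kernels
\begin{equation}\label{eq:BKB}
h(u)=(1-u^p)^q,\qquad p>0,\ q\ge1,
\end{equation}
are regular with $\omega=\min(1/2,2^{-p})$.
They contain the FGM kernel and the Huang--Kotz kernels with bounded derivative.
Sarmanov copulas with these kernels belong to $\mathcal S(1,\omega)$.
A polynomial copula of degree at most $D+1$ in each variable is divisible by $\Pi$, so it belongs to $\mathcal S(D,1/2)$ with $h_m(u)=1-u$.

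Every $C\in\mathcal S(D,\omega)$ is positive on $(0,1]^d$.
Indeed, regularity forces $h_m'\ne0$ near $0$.
If $C(\bm u)=0$, then $C$ vanishes below $\bm u$, so $Q$ vanishes on an open set, which is impossible.

\begin{definition}\label{def:delta}
For $C\in\mathcal S(D,\omega)$, let $b_m(u)=uh_m'(u)$ and
\[
P_{\bm u}(\bm x)=\frac{Q\big(\bm h(\bm u)+\bm b(\bm u)\bm x\big)}{Q\big(\bm h(\bm u)\big)},\qquad \bm u\in(0,1]^d,\ \bm x\in\mathbb C^d .
\]
The \emph{zero-free width} $\delta(C)$ is the largest $\delta\le1$ such that $P_{\bm u}(\bm x)\ne0$ for all $\bm u$ and all $\|\bm x\|<\delta$.
\end{definition}

For FGM and other polynomial copulas, the condition says that $C(\bm z)\ne0$ whenever $|z_m-u_m|<\delta u_m$ for all $m$ and some $\bm u\in(0,1]^d$.
Lemma \ref{lem:local} below shows that $\delta(C)$ is always at least a constant multiple of $1/d$.

We call $C$ \emph{$\eta$-nondegenerate}, where $0<\eta\le1$, if $u_m\partial_mC\ge\eta C$ on $(0,1]^d$ for every $m$.
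If the conditional density of each coordinate given the others lies in $[c_1,c_2]$ with $c_1>0$, this holds with $\eta=c_1/c_2$.
In particular, an FGM copula with $|\E[\xi_m\mid \xi_j,\ j\ne m]|\le a<1$ is nondegenerate with $\eta=(1-a)/(1+a)$.

\subsection{Main result: admissible powers and the zero-free width}

For $r>0$, set $\langle r\rangle_D=\min_{1\le\mu\le D}\operatorname{dist}(\mu r,\mathbb Z)$, where $\mu$ is an integer.
For Sarmanov copulas $D=1$, and this is the distance from $r$ to the nearest integer.
The following theorem is proved in Appendix \ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $C\in\mathcal S(D,\omega)$ be a $d$-variate copula.
\begin{enumerate}[label=(\roman*)]
\item If $C$ is $\eta$-nondegenerate, then every real
\[
r\ge\frac{A}{\eta^2\,\delta(C)}
\]
is admissible, where $A$ depends only on $D$ and $\omega$.
\item If $r$ is admissible and $\langle r\rangle_D>0$, then for every $\gamma\in(0,1]$,
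\[
\frac1{\delta(C)}\le A_\gamma\,d^{\gamma}\left(r+1+\log\frac1{\langle r\rangle_D}\right),
\]
where $A_\gamma$ depends only on $D$, $\omega$ and $\gamma$.
\end{enumerate}
\end{theorem}

Let $r^*(C)$ be the infimum of those $r_0\ge1$ for which all $r\ge r_0$ are admissible.
Apply part (ii) to the number in $(r^*,r^*+1]$ with fractional part $1/(D+1)$.
For $\eta$-nondegenerate copulas, we obtain
\begin{equation}\label{eq:threshold}
\frac{c_\gamma\,d^{-\gamma}}{\delta(C)}\le r^*(C)\le\frac{A}{\eta^2\,\delta(C)},
\end{equation}
with $c_\gamma>0$ depending only on $D$, $\omega$ and $\gamma$.
Part (ii) also describes what happens below the threshold.
Put $N=1/(2A_\gamma d^\gamma\delta(C))$.
Then every admissible $r\le N-1$ satisfies $\langle r\rangle_D\le e^{-N}$.

The two parts have different proofs.
For (i), we express the density of $C^r$ through a linear functional that is invariant under a Markov chain on a complex torus.
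Ergodicity of the chain prevents the density from vanishing.
For (ii), we show that nonnegativity of the density forces an upper bound on it.
Near a well-chosen point, $Q^r$ is then extremely close to a polynomial.
This is incompatible with the factor $e^{2\pi i\mu r}$ that $Q^r$ acquires along a loop around a nearby zero.

\begin{example}[One-factor FGM copulas]\label{ex:factor}
Let $\xi_0$ be a symmetric random sign.
Given $\xi_0$, let $\xi_1,\dots,\xi_d$ be independent signs with means $a_m\xi_0$, where $0<a_m\le1/2$.
The resulting FGM copula is $(1/3)$-nondegenerate, and
\begin{equation}\label{eq:factor}
Q(\bm z)=\prod_{m=1}^d(1-a_m^2z_m^2)^{1/2}\,\cosh\Big(\sum_{m=1}^d\artanh(a_mz_m)\Big),\qquad\|\bm z\|\le1 .
\end{equation}
Let $\Sigma=\sum_ma_m$.
If $z_m=1-u_m-u_mx_m$ with $\|\bm x\|<1$, then $\|\bm z\|\le1$, and the argument of $\cosh$ has imaginary part at most $\frac43\Sigma\|\bm x\|$ in modulus.
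If $\Sigma\ge\pi$, then $Q(it,\dots,it)=0$ for some $t\le\pi/\Sigma$, because $\arctan y\ge y/2$ on $[0,1]$.
Hence
\[
\min(1,1/\Sigma)\le\delta(C)\le\pi/\Sigma .
\]
For $a_m=d^{-s}/2$ with $0\le s\le1$, \eqref{eq:threshold} gives $r^*(C)=d^{1-s+o(1)}$.
Every growth exponent between $0$ and $1$ therefore occurs.
When $1/2<s<1$, the threshold diverges although $\sum_{m\ne k}\theta_{km}\le d^{1-2s}$ tends to zero.
Thus small correlations do not guarantee a small threshold.
\end{example}

\begin{example}[Powered FGM copulas]
Let $C=C_0^{(D)}$ for an FGM copula $C_0$ with polynomial $Q_0$.
Then $C\in\mathcal S(D,1/2)$, with $Q=Q_0^D$ and $h_m(u)=1-u^{1/D}$, and $\delta(C)=\min(1,D\delta(C_0))$.
Every positive multiple of $1/D$ is admissible, however small $\delta(C)$ is.
The exception for fractions in part (ii) is therefore necessary.
\end{example}

The next result, also proved in Appendix \ref{sec:proofs}, shows that the factor $d^\gamma$ in part (ii) cannot be replaced by one of order $o(\log d)$.

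\begin{proposition}\label{prop:log}
There is an absolute constant $a>0$ such that, in every dimension $d$, the copula of Example \ref{ex:factor} with $a_m=a/m$ has $r^*(C)=1$ and $1/\delta(C)\ge(a/\pi)\log d$.
\end{proposition}

\section{High-dimensional Bernoulli models}\label{sec:high}

We now ask whether a single non-integer power can be admissible for a whole sequence of copulas of growing dimension.

\subsection{Total correlation and exchangeable sequences}

Example \ref{ex:factor} shows that small correlations are not sufficient.
They are, however, necessary in the following sense.
The step from a zero-free region to a correlation bound follows \cite{alimohammadi2021,chen2021}.

\begin{corollary}\label{cor:corr}
Let $C$ be a $d$-variate Sarmanov copula with a common BKB kernel \eqref{eq:BKB}.
If a non-integer $r$ is admissible, then for every $\gamma>0$,
\[
\max_k\sum_{m\ne k}|\theta_{km}|\le B\,d^\gamma,
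\]
where $B$ depends only on $p$, $q$, $r$ and $\gamma$.
\end{corollary}

\begin{proof}
Let $\delta=\delta(C)$ and $y=\delta pq/(2+2pq)$, and choose $u$ with $1-u^p=y$.
The disc with centre $h(u)$ and radius $\delta|b(u)|$ contains the disc with centre $0$ and radius
\[
\Delta=\delta|b(u)|-h(u)=y^{q-1}\big(\delta pq(1-y)-y\big)\ge y^{q-1}\delta pq/2 .
\]
Hence $Q(\bm z)\ne0$ if $z_k\in[0,1)$ and $|z_m|<\Delta$ for $m\ne k$.

Write $Q=(1+z_kW)\,Q|_{z_k=0}$.
The function $W$ is holomorphic for $|z_m|<\Delta$ and satisfies $W(\bm 0)=0$ and $\partial_mW(\bm 0)=\theta_{km}$.
It omits $(-\infty,-1)$, and hence also $-1$ by the open mapping theorem.
Along the line $z_m=\zeta\Delta\operatorname{sign}\theta_{km}$, it is therefore subordinate to $4\zeta/(1-\zeta)^2$.
The Schwarz lemma gives $\Delta\sum_m|\theta_{km}|\le4$.
The sum is thus at most a constant multiple of $\delta^{-q}$, and Theorem \ref{thm:main}(ii) completes the proof.
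\end{proof}

By de Finetti's theorem, an infinite exchangeable Bernoulli sequence that is not i.i.d.\ has a constant $\theta_{km}>0$.
For the associated Sarmanov copulas with a BKB kernel, the only powers admissible in every dimension are therefore the positive integers.
The same holds for stationary sequences with $|\theta_{1,1+m}|\ge cm^{-s}$ for some $c>0$ and $s<1$.

\subsection{A phase transition for the Ising model}

Let $\nu\ge2$ and $V_n=\{-n,\dots,n\}^\nu$.
Let $(\xi_m)_{m\in V_n}$ follow the nearest-neighbour ferromagnetic Ising model at inverse temperature $\beta$, with zero field and free boundary conditions.
Denote by $C_n$ the corresponding FGM copula, and by $\beta_c$ the critical inverse temperature.

\begin{theorem}\label{thm:ising}
If $\beta<\beta_c$, there is $r_0=r_0(\beta,\nu)$ such that every real $r\ge r_0$ is admissible for all $C_n$.
If $\beta\ge\beta_c$, each non-integer $r$ is admissible for only finitely many $C_n$.
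\end{theorem}

Besides the Griffiths and FKG inequalities, we use three known facts.
\begin{enumerate}[label=(I\arabic*)]
\item For $\beta\ge\beta_c$, the sum of $\E[\xi_0\xi_m]$ over $\|m\|=n$, computed in $V_n$, is bounded below by a positive constant independent of $n$ \cite{duminil2016}.
\item For $\beta<\beta_c$ and zero field, the mean of $\xi_0$, given that all spins with $\|m\|=n$ equal $+1$, decays exponentially in $n$ \cite{duminil2019}.
\item For a ferromagnetic Ising model on a finite graph, consider the difference between the means of a spin under plus and minus boundary conditions. Among all real external fields, it is largest for the zero field \cite[Theorem 1.1]{ding2023}.
\end{enumerate}

Spatial mixing is known to imply the absence of zeros \cite{dobrushin1987}.
We need a version that is uniform in the external field, and we derive it from (I2) and (I3) in Appendix \ref{sec:proofs}.

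\begin{lemma}\label{lem:ising}
For $\beta<\beta_c$, there is $\delta_0\in(0,1)$ with the following property.
For the Ising model on any finite $V\subset\mathbb Z^\nu$ with any real external field, and any functions $\varepsilon_m:\{-1,1\}\to\mathbb C$ bounded by $\delta_0$, one has $\E\prod_{m\in V}(1+\varepsilon_m(\xi_m))\ne0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ising}]
Let $\beta<\beta_c$.
Reweighting the law of $\bm\xi$ by $\prod_m(1+\xi_m(1-u_m))$ adds a real external field.
Under the reweighted law, $P_{\bm u}(\bm x)=\E\prod_m(1+\varepsilon_m(\xi_m))$, where $\varepsilon_m(-1)=x_m$ and $\varepsilon_m(1)=-u_mx_m/(2-u_m)$.
Lemma \ref{lem:ising} gives $\delta(C_n)\ge\delta_0$.
The conditional mean of a spin given the others is at most $\tanh(2\nu\beta)$ in modulus, so the $C_n$ are uniformly nondegenerate.
Theorem \ref{thm:main}(i) now applies.

Let $\beta\ge\beta_c$.
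Correlations are nonnegative and increase with the volume, so (I1) gives $\sum_{m\ne0}\theta_{0m}\ge cn$ for $C_n$.
Since $d=(2n+1)^\nu$, Corollary \ref{cor:corr} with $\gamma<1/\nu$ excludes any given non-integer $r$ for large $n$.
\end{proof}

\section{Max-infinite divisibility}\label{sec:maxid}

When all powers are required to be admissible, the answer is exact.
It involves the joint cumulants $\cum(\bm J_S)$ of the subvectors $\bm J_S=(J_m)_{m\in S}$ of $\bm J=\bm 1-\bm I$.
The kernels \eqref{eq:BKB} satisfy the hypothesis below.

\begin{theorem}\label{thm:maxid}
Let $C$ be a Sarmanov copula as in \eqref{eq:form} and \eqref{eq:Q}.
Assume that each $h_m$ is $C^1$ and nonincreasing on $(0,1]$, with $h_m(0+)=1$.
Then $C$ is max-id if and only if $\p(\bm J=\bm 0)>0$ and
\begin{equation}\label{eq:cumulants}
\cum(\bm J_S\mid\bm J_T=\bm 0)\ge0\qquad\text{for all disjoint } S,T\subseteq[d]\text{ with }|S|\ge2 .
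\end{equation}
\end{theorem}

\begin{proof}
Since $\xi_m\ge-1$, we have $Q>0$ on $[0,1)^d$.
Summing over partitions $\mathcal P$ of $S$,
\[
\partial_SC^r=C^r\sum_{\mathcal P}r^{|\mathcal P|}\prod_{B\in\mathcal P}\partial_B\log C .
\]
Letting $r\downarrow0$ gives the usual criterion \cite{joe1997}: $C$ is max-id if and only if $\partial_S\log C\ge0$ for all $|S|\ge2$.
The values $h_m(u)$ with $h_m'(u)<0$ are dense in $[0,1]$.
With $\nabla_S=(-1)^{|S|}\partial_S$, the criterion thus becomes
\begin{equation}\label{eq:nabla}
\nabla_S\log Q(\bm z)\ge0,\qquad |S|\ge2,
\end{equation}
for all $\bm z\in[0,1)^d$.

Let $\bm 1_T$ be the indicator vector of $T$.
Since $1+\xi_m=I_m/\pi_m$, the value $Q(\bm 1_T)$ is a positive multiple of $\p(\bm J_T=\bm 0)$.
When it is positive and $S\cap T=\emptyset$, the value $\nabla_S\log Q(\bm 1_T)$ is a positive multiple of the cumulant in \eqref{eq:cumulants}.

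Suppose that \eqref{eq:nabla} holds.
Then $\log Q$ is supermodular and vanishes on the coordinate axes, so $Q\ge1$.
By continuity, this bound and \eqref{eq:nabla} extend to $[0,1]^d$, which proves necessity.

Conversely, assume the stated conditions.
Then $Q$ is positive at the vertices of $[0,1]^d$, and hence on the whole cube.
We show by induction on $k$ that \eqref{eq:nabla} holds whenever $z_1,\dots,z_k\in[0,1]$ and, for $m>k$, either $z_m=0$, or $z_m=1$ and $m\notin S$.
The case $k=0$ is \eqref{eq:cumulants}, and the case $k=d$ is the goal.

For the step from $k-1$ to $k$, write $Q=(1-z_kW)\,Q|_{z_k=0}$, so that
\[
\nabla_k\log Q=\frac{W}{1-z_kW}.
\]
First let $k\in S$.
The induction hypothesis at $z_k=0$ gives $\nabla_BW\ge0$ for every nonempty $B\subseteq S\setminus\{k\}$.
All derivatives of positive order of $w\mapsto w/(1-z_kw)$ are nonnegative where $z_kw<1$.
Fa\`a di Bruno's formula therefore gives \eqref{eq:nabla} for all $z_k\in[0,1]$.

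Now let $k\notin S$.
The case just proved, applied to $S\cup\{k\}$, shows that $\nabla_S\log Q$ is nonincreasing in $z_k$.
It is nonnegative at $z_k=1$ by the induction hypothesis, and hence on $[0,1]$.
\end{proof}

Condition \eqref{eq:cumulants} does not involve the shapes of the kernels.
It also limits the total dependence of each coordinate, uniformly in the dimension.

\begin{corollary}\label{cor:budget}
Under the assumptions of Theorem \ref{thm:maxid}, if $C$ is max-id, then for every $k$,
\[
\sum_{m\ne k}\operatorname{Cov}(I_k,I_m)\le\sum_{S\ni k,\ |S|\ge2}\cum(\bm J_S)\le\pi_k .
\]
For a max-id FGM copula, the pairwise Spearman correlations satisfy $\rho_{km}\ge0$ and $\sum_{m\ne k}\rho_{km}\le2/3$.
The constant $2/3$ is attained in every dimension $d\ge3$.
\end{corollary}

\begin{proof}
Let $e_S=\E\prod_{m\in S}J_m$.
All the cumulants $\cum(\bm J_S)$ are nonnegative, so $e_{[d]}\ge\prod_m(1-\pi_m)>0$.
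The moment--cumulant recursion and the inequality $e_{[d]\setminus S}\ge e_{[d]}$ give
\[
e_{[d]}=\sum_{S\ni k}\cum(\bm J_S)\,e_{[d]\setminus S}\ge e_{[d]}\sum_{S\ni k}\cum(\bm J_S).
\]
The term $S=\{k\}$ of the last sum equals $1-\pi_k$, which proves the first claim.

For FGM copulas, $\pi_k=1/2$ and $\rho_{km}=\theta_{km}/3=\frac43\operatorname{Cov}(I_k,I_m)$.
For equality, take $I_1=I_2=I_3$ and let the other coordinates be independent.
A symmetric Bernoulli variable has third cumulant zero, so \eqref{eq:cumulants} holds, and $\rho_{12}=\rho_{13}=1/3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For nondegenerate Sarmanov copulas with regular kernels, the dimension is not what limits fractional block maxima.
The relevant quantity is the zero-free width of the dependence polynomial, which determines the threshold up to a factor $d^{o(1)}$.
The same is true of nondegenerate polynomial copulas of bounded degree.
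High-temperature Ising models admit all large real powers uniformly in their size.
Critical and low-temperature Ising models, and dependent infinite exchangeable sequences with BKB kernels, admit only the integer powers in every dimension.

Two questions remain open.
The best factor in Theorem \ref{thm:main}(ii) lies between $\log d$ and $d^{o(1)}$, and we do not know its order.
Also, our proof of part (i) establishes that $C^r$ is a cdf but does not give a way to sample from it.
A scalable algorithm would extend the stochastic representation of \cite{blierwong2026} to fractional powers.

\appendix

\section{Omitted proofs}\label{sec:proofs}

\subsection{Local estimates}

Fix $C\in\mathcal S(D,\omega)$.
Mixed derivatives of $C^r$ in distinct variables exist and are continuous on $(0,1]^d$.
Since $u\,\partial_u[u^rF(h(u))]=u^r(rF+bF')$, they are given by
\begin{equation}\label{eq:jet}
\frac{\bm u^S\partial_SC^r(\bm u)}{C^r(\bm u)}=\partial_S\Big[e^{r(x_1+\dots+x_d)}P_{\bm u}(\bm x)^r\Big]_{\bm x=\bm 0}.
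\end{equation}
Choose $M\ge2$ such that each coefficient of a univariate complex polynomial of degree at most $D$ is bounded by $M/2$ times its maximum modulus on $[-\omega,0]$.
Set $L=2DM$.

\begin{lemma}\label{lem:local}
Let $\bm u\in(0,1]^d$.
\begin{enumerate}[label=(\alph*)]
\item For each $\bm x\in[-\omega,0]^d$, there is $\bm v$ with $\bm u/2\le\bm v\le\bm u$ such that $\bm h(\bm v)=\bm h(\bm u)+\bm b(\bm u)\bm x$.
Moreover, $|b_m(v_m)|\ge\omega|b_m(u_m)|$, and $v_m=u_m$ whenever $x_m=0$.
\item If such an $\bm x$ has $n$ nonzero coordinates, then $0<P_{\bm u}(\bm x)\le2^n$.
\item For all $\bm x\in\mathbb C^d$ and $S\subseteq[d]$,
\[
|P_{\bm u}(\bm x)-1|\le e^{L\|\bm x\|_1}-1,\qquad 0\le\bm u^S\partial_SC(\bm u)\le L^{|S|}C(\bm u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_mb_m(u_m)=0$, take $v_m=u_m$.
Otherwise, $h_m'$ has constant sign on $[u_m/2,u_m]$ and modulus at least $2\omega|h_m'(u_m)|$.
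Part (a) follows from the intermediate value theorem.
Part (b) follows from $0<C(\bm v)\le C(\bm u)$.

For (c), apply the definition of $M$ successively in the variables that occur in a monomial $\bm x^{\bm\alpha}$, with the other variables set to zero.
By (b), the coefficient of this monomial in $P_{\bm u}$ is at most $M^{|\bm\alpha|}$ in modulus.
Hence $|P_{\bm u}(\bm x)-1|\le\prod_m(1+M|x_m|)^D-1$.
The second bound follows from \eqref{eq:jet} with $r=1$, since $1+M\le L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

The next lemma replaces a complex weight by a Markov chain on a complexified space.
That idea goes back to \cite{parisi1983}.
The convergence of complex extensions of Markov chains is used to exclude zeros of partition functions in \cite{liu2025}.

\begin{lemma}\label{lem:markov}
Let $H$ be holomorphic near $\bm 0\in\mathbb C^d$, with $H(\bm 0)\ne0$, and let $\mathbb D=\{\|\bm x\|\le R\}$.
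Suppose that for each $j$ there is a function $a_j$, holomorphic near $\mathbb D$ and independent of $x_j$, such that
\[
|a_j|<R/2\ \text{ on }\mathbb D,\qquad H=a_j\,\partial_jH\ \text{ near $\bm 0$ on }\{x_j=0\}.
\]
Then $\partial_{[d]}H(\bm 0)\ne0$.
\end{lemma}

\begin{proof}
For $f$ holomorphic near $\mathbb D$, define
\[
\ell(f)=\partial_{[d]}(fH)(\bm 0),\qquad T_jf=(f+a_j\partial_jf)\big|_{x_j=0}.
\]
We regard $T_jf$ as a function on $\mathbb D$ that does not depend on $x_j$.
On $\{x_j=0\}$,
\[
\partial_j(fH)=(f+a_j\partial_jf)\,\partial_jH=\partial_j\big((T_jf)H\big).
\]
Therefore $\ell(T_jf)=\ell(f)$.

By Cauchy's formula,
\[
T_jf(\bm x)=\int_0^{2\pi}f(x_1,\dots,Re^{it},\dots,x_d)\Big(1+\frac2R\Re\big(a_j(\bm x)e^{-it}\big)\Big)\frac{\mathrm dt}{2\pi}.
\]
The weight is a probability density, bounded below by some $\kappa>0$ uniformly in $j$ and $\bm x\in\mathbb D$.
Let $T=T_1\cdots T_d$.
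Then $Tf(\bm x)$ is the average of $f$ under a probability measure that dominates $\kappa^d$ times the uniform measure on the torus.
Thus $T$ multiplies the diameter of $f(\mathbb D)$ by at most $1-\kappa^d$, and $T^nf-T^nf(\bm 0)\to0$ uniformly on $\mathbb D$.

The functional $\ell$ is continuous for the uniform norm, by Cauchy's estimates.
If $\ell(1)=0$, then $\ell(f)=\ell(T^nf-T^nf(\bm 0))\to0$ for every $f$.
This contradicts $\ell(x_1\cdots x_d)=H(\bm 0)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Write $\delta=\delta(C)$, fix $\bm u$ and $j$, and let $\bm e_j$ be the $j$th unit vector.
Consider $\bm x$ with $x_j=0$ and $\|\bm x\|<\delta$.
By Lemma \ref{lem:local}(a) and the definition of $\delta$, we have $P_{\bm u}(\bm x+s\bm e_j)\ne0$ for $s\in[-\omega,0]$.
Hence
\[
\Lambda_s(\bm x)=\int_0^s\frac{\partial_jP_{\bm u}}{P_{\bm u}}(\bm x+t\bm e_j)\d t
\]
is holomorphic in $\bm x$ and real at $\bm x=\bm 0$.
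The argument of each linear factor of $t\mapsto P_{\bm u}(\bm x+t\bm e_j)$ changes by less than $\pi$ along the segment, so $|\Im\Lambda_s|<\pi D$.
With $y=\|\bm x\|/\delta\le1/(5D)$, the Schwarz lemma for a strip gives
\[
|\Lambda_s(\bm x)-\Lambda_s(\bm 0)|\le2D\log\frac{1+y}{1-y}\le5Dy .
\]

Now $e^{\Lambda_s(\bm x)}=P_{\bm u}(\bm x+s\bm e_j)/P_{\bm u}(\bm x)$, and $e^{\Lambda_s(\bm 0)}\le2$ by Lemma \ref{lem:local}(b).
The polynomial $s\mapsto e^{\Lambda_s(\bm x)}-e^{\Lambda_s(\bm 0)}$ is therefore bounded by $20Dy$ on $[-\omega,0]$.
Its linear coefficient is $w_j(\bm x)-w_j(\bm 0)$, where $w_j=(\partial_jP_{\bm u}/P_{\bm u})|_{x_j=0}$.
Thus $|w_j(\bm x)-w_j(\bm 0)|\le5Ly$.

Nondegeneracy says that $1+w_j(\bm 0)\ge\eta$.
It follows that $|1+w_j|\ge\eta/2$ on the polydisc of radius $R=\eta\delta/(10L)$.
Apply Lemma \ref{lem:markov} with
\[
H=e^{r(x_1+\dots+x_d)}P_{\bm u}^r,\qquad a_j=\frac1{r(1+w_j)} .
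\]
It shows that \eqref{eq:jet} with $S=[d]$ is nonzero for all $r>40L/(\eta^2\delta)$.
This quantity is a real polynomial in $r$ with leading coefficient $\prod_j(1+w_j(\bm 0))>0$, so it is positive for those $r$.

Hence $C^r$ is $d$-increasing on $(0,1]^d$, and on $[0,1]^d$ by continuity.
It is grounded and equals $1$ at $\bm 1$, so it is a cdf.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

We first show that nonnegativity of the mixed derivatives of $C^r$ bounds them from above.

\begin{lemma}\label{lem:apriori}
If $r$ is admissible, then $|\partial_SP_{\bm u}^r(\bm 0)|\le(7L(r+1))^{|S|}$ for all $\bm u$ and $S$.
\end{lemma}

\begin{proof}
Let $X_S=\bm u^S\partial_SC/C\in[0,L^{|S|}]$ and $Y_S=\bm u^S\partial_SC^r/C^r\ge0$.
Apply $\partial_{S\setminus\{k\}}$ to the identity $C\,\partial_kC^r=rC^r\partial_kC$, and sum over $k\in S$.
With $n=|S|$, this gives
\[
nY_S=\sum_{\emptyset\ne T\subseteq S}\big((r+1)|T|-n\big)X_TY_{S\setminus T}.
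\]
We prove by induction that $Y_S\le K_0^{|S|}$, where $K_0=2eL(r+1)$.
The terms with $|T|\le n/(r+1)$ are nonpositive and may be dropped.
For $i>n/(r+1)$,
\[
\frac{(r+1)i}{n}\binom ni\le(r+1)\frac{n^{i-1}}{(i-1)!}\le(r+1)^i\frac{i^i}{i!}\le\big(e(r+1)\big)^i .
\]
Therefore $Y_S\le K_0^n\sum_{i\ge1}2^{-i}=K_0^n$.
Finally, \eqref{eq:jet} and Leibniz's rule give $|\partial_SP_{\bm u}^r(\bm 0)|\le(K_0+r)^n$, and $K_0+r\le7L(r+1)$.
\end{proof}

The next proposition turns these bounds into a zero-free region.

\begin{proposition}\label{prop:monodromy}
For $D\ge1$ and $\gamma\in(0,1]$, there is $c=c(D,\gamma)>0$ with the following property.
Let $P$ be a polynomial in $d$ variables, of degree at most $D$ in each, that is positive on $[0,1]^d$.
Let $L\ge1$, $r>0$ with $\langle r\rangle_D>0$, and $K=7L(r+1+\log(1/\langle r\rangle_D))$.
Suppose that
\begin{equation}\label{eq:hyp}
|P(\bm t+\bm y)|\le P(\bm t)e^{L\|\bm y\|_1},\qquad|\partial_SP^r(\bm t)|\le K^{|S|}P^r(\bm t)
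\end{equation}
for all $\bm t\in[0,1]^d$, $\bm y\in\mathbb C^d$ and $S\subseteq[d]$.
Then every complex zero of $P$ is at distance at least $c/(Kd^\gamma)$ from $[0,1]^d$ in the maximum norm.
\end{proposition}

\begin{proof}
Fix $\kappa=10^{-4}$ and define $\vartheta\in(0,1)$ by $e\vartheta^\gamma=\kappa$.
The constant $c$ will be small in terms of $D$ and $\gamma$ only.
Suppose that some zero is closer than $c/(Kd^\gamma)$.

\medskip\noindent\emph{Step 1: choosing the variables.}
For nonempty $S\subseteq[d]$, consider the zeros of $P$ whose coordinates outside $S$ lie in $[0,1]$.
Let $\Delta_S\in(0,\infty]$ be the distance from this set to the cube.
Choose $S$ minimizing $\Delta_S|S|^\gamma$, and put $k=|S|$, $\Delta=\Delta_S$ and $\epsilon=K\Delta$.
Comparison with $S=[d]$ gives
\begin{equation}\label{eq:eps}
\epsilon\le c\,k^{-\gamma}.
\end{equation}

Take a zero attaining $\Delta_S$ and freeze its coordinates outside $S$.
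We now regard $P$ as a polynomial in $k$ variables.
There is $\bm t\in[\Delta,1-\Delta]^k$ within $2\Delta$ of this zero.
Set $G(\bm x)=P(\bm t+\Delta\bm x)/P(\bm t)$.
Then $G(\bm 0)=1$, and $G$ has the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item It has no zero with $\|\bm x\|<1$, and it has a zero with $\|\bm x\|\le2$.
\item It has no zero with $\|\bm x\|<\vartheta^{-\gamma}$ and at most $\vartheta k$ nonzero coordinates.
\item $|G(\bm x)|\le e^{L\Delta\|\bm x\|_1}$, where $(r+1)L\Delta\le\epsilon$.
\item $|\partial_BG^r|\le\epsilon^{|B|}G^r$ on $[-1,1]^k$ for every set $B$ of variables.
\end{enumerate}
Property (G2) holds because minimality gives $\Delta_B\ge\Delta\vartheta^{-\gamma}$ when $|B|\le\vartheta k$.
Properties (G3) and (G4) restate \eqref{eq:hyp}.

\medskip\noindent\emph{Step 2: Taylor coefficients.}
Write $f=G^r=\sum_{\bm\alpha}f_{\bm\alpha}\bm x^{\bm\alpha}$ near $\bm 0$.
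We claim that
\begin{equation}\label{eq:coeff}
|f_{\bm\alpha}|\le\kappa^{|\bm\alpha|}\qquad\text{for }|\bm\alpha|\le k .
\end{equation}
Let $B$ be the support of $\bm\alpha\ne\bm 0$ and $n=|B|\le|\bm\alpha|$.
Set the variables outside $B$ to zero.

Suppose first that $n\le\vartheta k$.
By (G2) and (G3), $f$ is holomorphic for $\|\bm x\|<\vartheta^{-\gamma}$ and bounded there by $e^n$, provided $c\le\vartheta^\gamma$.
Cauchy's estimate gives $|f_{\bm\alpha}|\le(e\vartheta^\gamma)^{|\bm\alpha|}=\kappa^{|\bm\alpha|}$.

Suppose next that $n>\vartheta k$, and let $\psi=\partial_Bf$.
By (G1), (G3) and Cauchy's estimate, $|\psi|\le(2e)^n$ for $\|\bm x\|\le1/2$.
At real points of this polydisc, (G4) gives $|\psi|\le(2e)^n\epsilon^n$.
For $\|\bm x\|\le1/8$, consider $\zeta\mapsto\psi(\Re\bm x+\zeta\Im\bm x)$ on the upper half of the disc $|\zeta|\le3$.
The harmonic measure of the diameter, seen from $\zeta=i$, is $1-\frac4\pi\arctan\frac13>\frac12$.
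The two-constants theorem therefore gives $|\psi(\bm x)|\le(2e)^n\epsilon^{n/2}$.

The coefficient of $\bm x^{\bm\alpha-\bm 1_B}$ in $\psi$ is $f_{\bm\alpha}\prod_{m\in B}\alpha_m$.
Since $n\ge\vartheta|\bm\alpha|$, Cauchy's estimate yields
\[
|f_{\bm\alpha}|\le8^{|\bm\alpha|}(2e)^n\epsilon^{n/2}\le\big(16e\,\epsilon^{\vartheta/2}\big)^{|\bm\alpha|}.
\]
This proves \eqref{eq:coeff} for small $c$.

\medskip\noindent\emph{Step 3: an approximate differential equation.}
Let $F$ be the Taylor polynomial of $f$ of total degree $k$, and set
\[
E_j=G\,\partial_jF-rF\,\partial_jG .
\]
The same expression with $f$ in place of $F$ is zero.
Hence $E_j$ vanishes to order at least $k$ at $\bm 0$.

By \eqref{eq:coeff}, $|F|\le2^k$ for $\|\bm x\|\le1/(2\kappa)$, so $|\partial_jF|\le2^k$ for $\|\bm x\|\le1/(4\kappa)$.
By (G3) and Cauchy's estimate with radius $1/(L\Delta)$, we have $|r\partial_jG|\le e\epsilon\,e^{\epsilon\|\bm x\|_1}$.
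For small $c$, both $|G|$ and $|r\partial_jG|$ are thus at most $2^k$ for $\|\bm x\|\le1/(4\kappa)$.
Therefore $|E_j|\le2\cdot4^k$ there, and the Schwarz lemma gives
\begin{equation}\label{eq:E}
|E_j(\bm x)|\le2(48\kappa)^k\qquad\text{for }\|\bm x\|\le3 .
\end{equation}

\medskip\noindent\emph{Step 4: a loop around a zero.}
Let $\bm x^*$ be a zero of $G$ of least norm, so that $\|\bm x^*\|\le2$.
The polynomial $\varphi(\lambda)=G(\lambda\bm x^*)$ has degree at most $Dk$.
It vanishes at $1$ and has no zero in the open unit disc.
With $w=kL\Delta$, (G3) gives $\log|\varphi(\lambda)|\le2w|\lambda|$.

By Jensen's formula on $|\lambda|\le4$, $\varphi$ has at most $12w$ zeros in $|\lambda|<2$.
In particular, $12w\ge1$, which implies
\begin{equation}\label{eq:klarge}
r+1+\log(1/\langle r\rangle_D)\le2\epsilon k .
\end{equation}
Divide $\varphi$ by the Blaschke product of these zeros for the disc $|\lambda|<2$.
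The quotient is zero-free, is bounded by $e^{4w}$, and has modulus at least $1$ at the origin.
By Harnack's inequality, its modulus is at least $e^{-8w}$ for $|\lambda|\le1$.
Let $\lambda_0=1-1/(5Dk)$.
Each Blaschke factor has modulus at least $1/(15Dk)$ on $[0,\lambda_0]$, so
\begin{equation}\label{eq:lower}
|\varphi|\ge(15Dk)^{-15w}\qquad\text{on }[0,\lambda_0].
\end{equation}

Let $\bm x'=\lambda_0\bm x^*$, and let $\lambda_1=1,\lambda_2,\dots$ be the zeros of $\varphi$.
Since $|\lambda_i|\ge\lambda_0$, each ratio $\lambda_0/(\lambda_0-\lambda_i)$ has real part at most $1/2$.
Hence
\[
\Re\sum_jx_j'\frac{\partial_jG}{G}(\bm x')=\Re\sum_{i\ge1}\frac{\lambda_0}{\lambda_0-\lambda_i}\le-(5Dk-1)+\frac{Dk-1}2\le-4Dk .
\]
Some $j$ therefore satisfies $|\partial_jG(\bm x')/G(\bm x')|\ge2D$.

Keep the other coordinates of $\bm x'$ fixed and regard $G$ as a polynomial in $x_j$.
It has at most $D$ roots $\zeta_i$, and the root $\zeta_1$ nearest to $x_j'$ is at a distance $\rho\le1/2$.
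There is $s\in(0,\rho]$ that differs by at least $\rho/(2D)$ from each of the numbers $|\zeta_i-\zeta_1|$, one of which is $0$.
Move $x_j$ straight from $x_j'$ towards $\zeta_1$ until it reaches the circle $|x_j-\zeta_1|=s$, go once around the circle, and return.
This path stays within $2\rho$ of $x_j'$ and at distance at least $\rho/(2D)$ from every root.
Along it, $|x_j'-\zeta_i|\le5D|x_j-\zeta_i|$, and so $|G|\ge(5D)^{-D}|G(\bm x')|$.

Let $\Gamma$ be the loop that goes straight from $\bm 0$ to $\bm x'$, follows this path, and returns straight to $\bm 0$.
It lies in $\|\bm x\|\le3$ and has $\ell_1$ length at most $9k$.
Along $\Gamma$, the value of $G$ winds $\mu$ times around zero, where $1\le\mu\le D$.
We have $(r+1)w\le\epsilon k$.
Together with \eqref{eq:klarge} and \eqref{eq:lower}, this gives, on $\Gamma$,
\[
(r+1)\log|G|\ge-\epsilon k\big(2D\log(5D)+15\log(15Dk)\big)\ge-k .
\]
The last inequality holds for small $c$, by \eqref{eq:eps}.

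\medskip\noindent\emph{Step 5: monodromy.}
Continue $FG^{-r}$ analytically along $\Gamma$.
It starts at $1$ and ends at $e^{-2\pi i\mu r}$, and its differential is $G^{-r-1}\sum_jE_j\d x_j$.
By \eqref{eq:E},
\[
\langle r\rangle_D\le|e^{-2\pi i\mu r}-1|\le9k\cdot e^k\cdot2(48\kappa)^k\le(864e\kappa)^k\le e^{-k}.
\]
Then \eqref{eq:klarge} gives $k\le2\epsilon k$, which is impossible for $c<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume that $\delta=\delta(C)<1$.
Then some $P_{\bm u}$ has a zero of norm at most $2\delta$.
The polynomial $P(\bm y)=P_{\bm u}(-\omega\bm y)$ is positive on $[0,1]^d$ and has a zero within $2\delta/\omega$ of this cube.

Given $\bm t\in[0,1]^d$, let $\bm v$ correspond to $\bm x=-\omega\bm t$ in Lemma \ref{lem:local}(a).
Put $\lambda_m=-\omega b_m(u_m)/b_m(v_m)$, with $\lambda_m=0$ if $b_m(u_m)=0$.
Then $\|\bm\lambda\|\le1$ and
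\[
P(\bm t+\bm y)=P(\bm t)\,P_{\bm v}(\bm\lambda\bm y).
\]
Lemmas \ref{lem:local}(c) and \ref{lem:apriori}, applied at $\bm v$, give \eqref{eq:hyp}.
Proposition \ref{prop:monodromy} yields $2\delta/\omega\ge c/(Kd^\gamma)$, which is the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}}

The bound on $\delta(C)$ follows from Example \ref{ex:factor}.
Let $a\le1/20$ and $r\ge1$.
By \eqref{eq:factor}, $C=\cosh(y)\prod_m\phi_m(u_m)$, where $y=\sum_m\artanh(a_m(1-u_m))$.
Here $\phi_m'/\phi_m\ge1$ and $|\partial_my|\le2a_m$.
Thus $\partial_{[d]}C^r$ is a positive multiple of
\begin{equation}\label{eq:cosh}
\prod_{m=1}^d\Big(1+\frac{\varepsilon_m}r\,\partial_y\Big)\cosh^r y
\end{equation}
for some real numbers $\varepsilon_m$ with $|\varepsilon_m|\le2a/m$.

Put $y_0=y+\sum_m\varepsilon_m/r$ and $f(\zeta)=\cosh^r(y_0+\zeta/r)/\cosh^ry_0$.
On the strip $|\Im\zeta|\le1/2$, the function $f$ is holomorphic and $|f(\zeta)|\le e^{|\Re\zeta|}$.
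Write $f=f_++f_-$ with $f_\pm=f/(1+e^{\mp4\zeta})$.
On the strip, $|e^{\mp2\zeta}f_\pm(\zeta)|$ is at most an absolute constant times $e^{-|\Re\zeta|}$.
Fourier inversion and a shift of contour give, for real $\zeta$,
\[
f(\zeta)=\sum_\pm\int_{\mathbb R}e^{(\pm2+it)\zeta}k_\pm(t)\d t,\qquad|k_\pm(t)|\le A_0e^{-|t|/2},
\]
with $A_0$ an absolute constant.
Consequently, \eqref{eq:cosh} divided by $\cosh^ry_0$ equals
\[
\sum_\pm\int_{\mathbb R}\Phi(\pm2+it)\,k_\pm(t)\d t,\qquad\Phi(s)=\prod_m(1+\varepsilon_ms)e^{-\varepsilon_ms}.
\]

For $\Re s=\pm2$, the product formula for $\sinh$ gives
\[
|\Phi(s)|^2\le\prod_{m\ge1}\big(1+8a^2|s|^2/m^2\big)\le e^{10a|s|}\le e^{|s|/2}.
\]
Moreover, $\sum_m\varepsilon_m^2\le7a^2$.
Hence, as $a\to0$, $\Phi\to1$ on compact sets, uniformly in $d$ and in the $\varepsilon_m$.
By dominated convergence, the sum of integrals tends to $f(0)=1$, uniformly in $d$, $r$ and $\bm u$.
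So \eqref{eq:cosh} is positive when $a$ is small enough.\qed

\subsection{Proof of Lemma \ref{lem:ising}}

The class of models in the lemma is closed under conditioning on spins.
Fix $k\in V$ and $n\ge1$, and put $N=(2n+1)^\nu$.
Let $\bm s$ denote a configuration of the spins of $V$ at distance exactly $n$ from $k$ in the maximum norm.
Define
\[
\lambda(\bm s)=\frac{\p(\bm s\mid\xi_k=1)}{\p(\bm s\mid\xi_k=-1)} .
\]
This ratio does not depend on the field at $k$, so we may set that field to zero when estimating it.
The probabilities $\p(\xi_k=\pm1\mid\bm s)$ are then bounded below in terms of $\beta$ and $\nu$.
By FKG, (I3), Griffiths' inequality and (I2), their oscillation in $\bm s$ is exponentially small in $n$.
By Bayes' formula, we can fix $n=n(\beta,\nu)$ so that $|\lambda(\bm s)-1|\le1/(12N)$ in all cases.

Let $\Psi=\prod_m(1+\varepsilon_m(\xi_m))$ and $Z_\pm=\E[\Psi\mid\xi_k=\pm1]$.
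We prove by induction on $|V|$ that, for every $k\in V$,
\begin{equation}\label{eq:ratio}
Z_-\ne0,\qquad|Z_+/Z_--1|\le1/(2N).
\end{equation}
Since $\E\Psi$ is a convex combination of $Z_+$ and $Z_-$, \eqref{eq:ratio} implies that $\E\Psi\ne0$ and $|Z_\pm/\E\Psi|\le1+1/N$.
For empty $V$, we have $\E\Psi=1$.

The induction hypothesis on $V\setminus\{k\}$ gives $Z_-\ne0$.
Let $Z_\pm(\bm s)=\E[\Psi\mid\xi_k=\pm1,\bm s]$.
Conditioning on the at most $N$ spins of $\bm s$ one at a time, the hypothesis also gives
\[
0<|Z_-(\bm s)/Z_-|\le(1+1/N)^N\le3 .
\]
By the Markov property, the factors of $\Psi$ at distance $n$ or more from $k$ cancel in $Z_+(\bm s)/Z_-(\bm s)$.
At most $N$ factors remain, so this ratio tends to $1$ uniformly as $\delta_0\to0$.
Fix $\delta_0=\delta_0(N)$ so that $|\lambda(\bm s)Z_+(\bm s)/Z_-(\bm s)-1|\le1/(6N)$.
Then
\[
\frac{Z_+}{Z_-}-1=\sum_{\bm s}\p(\bm s\mid\xi_k=-1)\,\frac{Z_-(\bm s)}{Z_-}\left(\lambda(\bm s)\frac{Z_+(\bm s)}{Z_-(\bm s)}-1\right)
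\]
has modulus at most $1/(2N)$, which proves \eqref{eq:ratio}.\qed

\end{document}
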